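\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathcal B}
\newcommand{\vv}{\bm v}
\newcommand{\cc}{\bm c}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\p}{\bm p}
\newcommand{\e}{\bm e}
\newcommand{\ba}{\bm a}
\newcommand{\A}{\bm A}
\newcommand{\vol}{\operatorname{vol}}
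\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Sharp Convergence Rates for Coordinate-wise Polyhedral Methods\\ in Preference Elicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyhedral methods learn a utility function by cutting a set of candidate parameters with pairwise comparisons. The coordinate-wise polyhedral method (CPM) of Wei, Liu and Xu makes $d$ orthogonal cuts per major iteration through the center of the minimum enclosing ball, where $d$ is the number of parameters. They prove that $k$ iterations reduce the radius by the factor $(1-1/d)^{k/2}$. In this paper, we show that the true rate depends on the bases that define the cuts, and we determine its order. The worst-case number of iterations per halving of the radius is $\Theta(d)$ for arbitrary bases, $\Theta(\sqrt d)$ for one fixed basis, and $\Theta(1)$ for two suitable bases. In the last case the factor is $\exp(1-k/86)$, in every dimension and for every initial polyhedron. Further, by releasing the cuts from the center of the ball, we obtain the factor $C2^{-k}$ with an absolute constant $C$, still with $d$ simultaneous orthogonal cuts per iteration. No deterministic method with the same number of queries improves on this except in the value of $C$. The results carry over to univariate nonlinear utility functions.
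\end{abstract}

\noindent\textbf{Keywords.} Preference elicitation, polyhedral method, minimum enclosing ball, Kashin decomposition, optimal convergence rate

\section{Introduction}

Many decision models require the utility function of a decision maker (DM), and the modeler often has to learn it from the DM's choices between pairs of alternatives. When the utility is linear in $d$ unknown parameters, each choice confines the parameter vector to a halfspace. The polyhedral method of \citet{Toubia} keeps the polyhedron of vectors consistent with all responses and designs the next query from its analytic center. \citet{Saure} develop a Bayesian counterpart based on ellipsoids.

\citet{WLX} introduce the coordinate-wise polyhedral method (CPM) in order to obtain a worst-case guarantee. A major iteration of CPM selects an orthonormal basis and cuts the polyhedron along all $d$ basis directions through the center of its minimum enclosing ball (MEB). Their main convergence theorem states that, whatever the bases, the radius $r_k$ of the MEB after $k$ major iterations satisfies
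\begin{equation}\label{eq:old}
r_k\le(1-1/d)^{k/2}\,r_0 .
\end{equation}
Accuracy $\epsilon$ therefore costs $O(d^2\log(r_0/\epsilon))$ queries. Their results for nonlinear utilities are built on \eqref{eq:old}. The same contraction factor appears in the work of \citet{Bansal} on chasing nested convex bodies.

Other methods need fewer queries. \citet{Ge} use binary search on each attribute and need $O(d\log(d/\epsilon))$ queries; see \citet{Scheinberg} for a bound of the same order and \citet{Zilberstein} for a recent comparison of methods. In our setting, such a search amounts to bisecting a bounding box, and it gives $r_k\le\sqrt d\,2^{-k}r_0$. The base $1/2$ is optimal, but the prefactor grows with $d$. \citet{Baraniuk} use batches of Gaussian cuts with adaptive thresholds. For vectors without sparsity, their approach gives an error of order $\exp(-ck)r_0$ after $kd$ queries. Here the prefactor is bounded, but $c$ is an unspecified constant. Quantizers based on Kashin representations also have dimension-free error bounds \citep{LV,Saha}. Their encoders see the whole vector, however, and the bits they produce are not responses to pairwise comparisons.

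This leaves two questions. The first is how fast CPM really converges. The second is whether a method with $d$ simultaneous orthogonal cuts per iteration can have the base $1/2$ and a bounded prefactor at the same time. Our answers are the following.

\begin{itemize}
\item \textbf{A dimension-free rate for CPM.} The bound \eqref{eq:old} comes from an estimate for one iteration. We instead bound the total effect of all cuts made along the same direction. With one fixed basis, CPM satisfies $r_k\le\exp(1-k/(1+3\sqrt d))r_0$. With two suitable bases it satisfies $r_k\le\exp(1-k/86)r_0$ (Theorem~\ref{thm:main}). The method itself is unchanged, since CPM leaves the bases to the modeler. Its query bound improves by a factor of order $d$ and becomes optimal up to a constant factor.

\item \textbf{Matching lower bounds.} We construct polyhedra on which CPM can be followed exactly for all $k$ (Theorem~\ref{thm:lower}). They show that the order $\sqrt d$ is correct for a fixed basis, and that the order $d$ in \eqref{eq:old} is correct for unrestricted bases. Some restriction on the bases is thus necessary for any improvement in order.

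\item \textbf{The optimal rate for coordinate-wise cuts.} If the cuts may pass through a point other than the MEB center, then $r_k\le C2^{-k}r_0$ can be guaranteed for all $k$ and $d$ (Theorem~\ref{thm:opt}). This removes the factor $\sqrt d$ from box bisection and keeps its base. The number of major iterations needed for a given accuracy is optimal up to an additive constant.
\end{itemize}

Two tools come from convex geometry: the theorem of \citet{Kashin}, with the volume argument of \citet{Szarek}, and the truncation idea of \citet{LV}. We indicate below where each is used.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:cpm} determines the rate of CPM, and Section~\ref{sec:opt} presents the scheme with the optimal rate. Section~\ref{sec:uni} treats univariate utility functions, and Section~\ref{sec:end} lists open questions. All proofs are in the appendix.

Vectors and matrices are set in bold, and sets in calligraphic letters. We write $\e$ for the all-ones vector, $\e_i$ for the canonical basis vectors and $\bm I$ for the identity matrix. An orthonormal basis is identified with the orthogonal matrix that has its vectors as rows. Inequalities between vectors are componentwise, and $\Pi_{\FF}$ is the orthogonal projection onto the span of a set $\FF$.

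\section{Linear utility function and coordinate-wise cuts}\label{sec:model}

We adopt the model of \citet{WLX}. Products have $N\ge3$ attributes, $d:=N-1$, and the DM's utility of $\x\in\R^N$ is
\[
u^*(\x)=\sum_{i=1}^{d}v_i^*x_i+(1-\e^\top\vv^*)\,x_N .
\]
The partworth vector $\vv^*$ lies in a known bounded polyhedron $\PP^0\subset\R^d$ that is not a single point, and the responses contain no errors. Every hyperplane $\{\vv:\ba^\top\vv=t\}$ corresponds to a query \citep[Theorem 3.1]{WLX}. Indeed, two products whose attribute vectors differ by $(a_1-t,\dots,a_d-t,-t)^\top$ have utility difference $\ba^\top\vv^*-t$. We therefore speak of queries and cuts interchangeably.

\begin{definition}[Coordinate-wise scheme]\label{def:scheme}
At major iteration $k=0,1,\dots$, a coordinate-wise scheme selects a reference point $\p^k\in\R^d$ and an orthonormal basis $\A^k$ with vectors $\ba_1^k,\dots,\ba_d^k$. It poses the $d$ corresponding queries simultaneously and sets
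\begin{equation}\label{eq:update}
\PP^{k+1}:=\PP^k\cap\big\{\vv:\ \sigma_i^k(\ba_i^k)^\top(\vv-\p^k)\ge0,\ i=1,\dots,d\big\}.
\end{equation}
The signs $\sigma_i^k\in\{-1,1\}$ record the responses, with ties broken arbitrarily, so $\vv^*\in\PP^{k+1}$.
\end{definition}

Selecting $\p^k$ is equivalent to selecting one threshold for each basis vector. Let $\cc^k$ and $r_k$ be the center and radius of the MEB of $\PP^k$. Then $\|\vv-\vv^*\|_2\le2r_k$ for all $\vv\in\PP^k$. CPM is the coordinate-wise scheme with $\p^k=\cc^k$. We omit its stopping test and study the whole sequence $\{r_k\}$. The standard volume argument gives a benchmark for all methods.

\begin{proposition}[Benchmark]\label{prop:bench}
Let $\PP^0=[-1,1]^d$. For every deterministic method that poses $kd$ adaptive queries, there is a $\vv^*\in\PP^0$ for which the MEB of the final polyhedron has radius greater than $2^{-k-2}r_0$.
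\end{proposition}

\section{Convergence rate of CPM}\label{sec:cpm}

\subsection{Minimum enclosing ball and the depth of a cut}

We start from the classical optimality condition for the MEB (see, e.g., \citealp{Yildirim}), written in probabilistic form.

\begin{lemma}\label{lem:meb}
Let the MEB of a nonempty bounded polyhedron $\PP$ have center $\cc$ and radius $r$. There is a random vector $\z$ with finitely many values in $\PP$ such that $\E\z=\cc$ and $\|\z-\cc\|_2=r$. If $\PP$ is contained in a ball with center $\cc'$ and radius $r'$, then
\begin{equation}\label{eq:move}
\|\cc-\cc'\|_2^2\le (r')^2-r^2 .
\end{equation}
\end{lemma}

A cut through $\cc$ may achieve little when $\cc$ is close to a supporting hyperplane parallel to the cut. The next definition measures this.

\begin{definition}[Depth]
The depth of a unit vector $\ba$, and that of a basis $\A$ with vectors $\ba_1,\dots,\ba_d$, are
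\[
g(\PP,\ba):=\min\Big\{\max_{\vv\in\PP}\ba^\top(\vv-\cc),\ \max_{\vv\in\PP}\ba^\top(\cc-\vv)\Big\},
\qquad g(\PP,\A):=\sum_{i=1}^d g(\PP,\ba_i).
\]
\end{definition}

Once $\cc$ is known, $g(\PP,\A)$ is computed by $2d$ linear programs. Our key estimate says that a basis has a limited total depth over all of its uses, however many there are.

\begin{proposition}[Total depth of a basis]\label{prop:budget}
Suppose that CPM uses the basis $\A$ at the iterations $k_0<k_1<\cdots$, finitely or infinitely many, and arbitrary bases at the other iterations. Then
\[
\sum_{l\ge1}g(\PP^{k_l},\A)\le3\sqrt d\;r_{k_0}.
\]
\end{proposition}

\subsection{Selection of the bases and the algorithm}

In view of Proposition~\ref{prop:budget}, we want a small family of bases in which some member is always deep compared with the current radius. The relevant property does not involve the polyhedron.

\begin{definition}[Distortion]
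The distortion $\Lambda(\DD)$ of a finite family $\DD$ of orthonormal bases is the least $\Lambda>0$ such that
\[
\frac1{|\DD|}\sum_{\A\in\DD}\|\A\x\|_1\ge\frac{\sqrt d}{\Lambda}\,\|\x\|_2\qquad\text{for all }\x\in\R^d .
\]
\end{definition}

\begin{lemma}\label{lem:deep}
Let $r$ be the MEB radius of $\PP$. Then $g(\PP,\A)\ge r$ for every orthonormal basis $\A$, and
\[
\max_{\A\in\DD}g(\PP,\A)\ge\frac{\sqrt d}{2\Lambda(\DD)}\,r .
\]
\end{lemma}

A single basis has distortion $\sqrt d$. It is well known that two bases can do much better. Part (i) below is a form of the uncertainty principle of \citet{DS}, and part (ii) is the theorem of \citet{Kashin}. We include proofs to fix the constants.

\begin{lemma}\label{lem:kashin}
(i) Let $\bm H$ be the orthogonal Hartley matrix, $H_{ij}=d^{-1/2}\big(\cos\frac{2\pi ij}{d}+\sin\frac{2\pi ij}{d}\big)$. Then $\Lambda(\{\bm I,\bm H\})\le(2d)^{1/4}$.

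(ii) A uniformly distributed orthogonal matrix $\bm U$ satisfies $\Lambda(\{\bm I,\bm U\})\le7$ with probability at least $1-\frac12(0.99)^d$.
\end{lemma}

We call a family of two bases with distortion at most $7$ a \emph{Kashin pair}. By part (ii), such a pair exists in every dimension.

\begin{algo}[CPM with the deepest basis]\label{alg:one}\mbox{}\\
\textbf{Input:} the polyhedron $\PP^0$, a finite family $\DD$ of orthonormal bases, and $k=0$.\\
\textbf{Step 1.} Find the MEB center $\cc^k$ of $\PP^k$.\\
\textbf{Step 2.} Select $\A^k\in\arg\max_{\A\in\DD}g(\PP^k,\A)$.\\
\textbf{Step 3.} Pose the $d$ queries and form $\PP^{k+1}$ by \eqref{eq:update} with $\p^k=\cc^k$.\\
\textbf{Step 4.} Increase $k$ by one and return to Step 1.
\end{algo}

This is Algorithm 1 of \citet{WLX} with a particular choice in its Step 2.

\subsection{Convergence of Algorithm~\ref{alg:one}}

\begin{theorem}[Convergence of Algorithm~\ref{alg:one}]\label{thm:main}
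Let $K:=|\DD|\big(1+3\min\{\sqrt d,\,2\Lambda(\DD)\}\big)$. For every bounded polyhedron $\PP^0$, every $\vv^*\in\PP^0$ and every $k\ge0$,
\begin{equation}\label{eq:main}
\sum_{j\ge k}r_j\le Kr_k\qquad\text{and}\qquad r_k\le\exp\Big(1-\frac kK\Big)r_0 .
\end{equation}
In particular,
\begin{itemize}
\item[(i)] $K\le1+3\sqrt d$ if $\DD$ consists of any one basis;
\item[(ii)] $K\le2+12(2d)^{1/4}$ if $\DD=\{\bm I,\bm H\}$;
\item[(iii)] $K\le86$ if $\DD$ is a Kashin pair.
\end{itemize}
\end{theorem}

For comparison, the exponent in \eqref{eq:old} corresponds to $K\approx2d$. A Kashin pair is chosen once and then serves all polyhedra and all DMs. Solving $2\exp(1-k/86)r_0\le\epsilon$ for $k$ gives the query bound.

\begin{corollary}[Number of queries]
Let $0<\epsilon\le2r_0$. With a Kashin pair, Algorithm~\ref{alg:one} reaches $\max_{\vv\in\PP^k}\|\vv-\vv^*\|_2\le\epsilon$ within $d\,\lceil86(1+\ln(2r_0/\epsilon))\rceil$ queries.
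\end{corollary}

The linear programs in Step 2 can be avoided at the price of a worse constant.

\begin{proposition}[Alternating bases]\label{prop:alt}
If $\{\A^k,\A^{k+1}\}$ is a Kashin pair, then CPM satisfies $r_{k+2}\le\sqrt{147/149}\;r_k$. Hence alternating between the two bases of a Kashin pair also gives a dimension-free linear rate.
\end{proposition}

\subsection{Tightness of the bounds}

The next theorem shows that the differences between the rules for selecting bases are real, and that they persist for all $k$.

\begin{theorem}[Worst-case instances for CPM]\label{thm:lower}\mbox{}
\begin{itemize}
\item[(i)] For every $d\ge2$ and every orthonormal basis $\A$, there are $\PP^0$ and $\vv^*\in\PP^0$ such that CPM with $\A^k\equiv\A$ satisfies
\[
r_k=\Big(1-\frac1{1+\sqrt{d-1}}\Big)^kr_0\qquad\text{for all }k\ge0 .
\]
\item[(ii)] For every $d\ge4$, there are $\PP^0$, $\vv^*\in\PP^0$ and a periodic sequence of orthonormal bases such that CPM satisfies $r_k=(1-3/d)^kr_0$ for all $k\ge0$.
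\end{itemize}
In both cases the DM is never indifferent between the two products of a query.
\end{theorem}

\begin{remark}
In part (i), $\sum_{k\ge0}r_k=(1+\sqrt{d-1})r_0$. The constant $1+3\sqrt d$ in Theorem~\ref{thm:main}(i) is therefore within a factor of $3$ of the best possible. Part (ii) shows that, for large $d$, the exponent in \eqref{eq:old} cannot be improved by more than a factor of about $6$ when the bases are unrestricted.
\end{remark}

\section{Coordinate-wise cuts with the optimal rate}\label{sec:opt}

We now let the scheme choose its reference points. Bisection halves a box in every major iteration, but the box around a ball of radius $r_0$ has radius $\sqrt d\,r_0$. Most coordinates of $\vv^*-\cc^0$ are only of order $r_0/\sqrt d$, and these can be put into short intervals at once. The difficulty lies in the few large coordinates, on which the scheme has to progress faster than bisection. To this end we lend them some of the directions that are already under control, and rotate the basis so that their error is spread over all of these directions.

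\subsection{Spread bases and enclosures}

The rotation is supplied by a standard property of random subspaces, which \citet{LV} call the uncertainty principle for frames.

\begin{lemma}[Spread basis]\label{lem:spread}
Let $\mathcal V_0\subset\mathcal V$ be subspaces of dimensions $s\ge1$ and $3600s$. There is an orthonormal basis of $\mathcal V$ such that $\|\Pi_{\mathcal I}\x\|_2\le\frac18\|\x\|_2$ for all $\x\in\mathcal V_0$ and all sets $\mathcal I$ of at most $s$ basis vectors.
\end{lemma}

\begin{definition}[Enclosure]
An enclosure of $\PP$ consists of a point $\p$, an orthonormal basis of $\R^d$ partitioned into \emph{free} directions $\FF$ and \emph{bracketed} directions $\GG$, and numbers $\rho\ge0$ and $w_{\ba}\ge0$, $\ba\in\GG$, such that every $\vv\in\PP$ satisfies
\[
\|\Pi_{\FF}(\vv-\p)\|_2\le\rho,\qquad|\ba^\top(\vv-\p)|\le w_{\ba}\quad(\ba\in\GG).
\]
\end{definition}

The algorithm works in \emph{phases} of two major iterations that share one basis. In a phase, each basis vector $\ba$ undergoes one of two operations. Either operation uses one query per major iteration.
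\begin{itemize}
\item \emph{Bisection.} The interval known to contain $\ba^\top\vv^*$ is halved twice, so that $w_{\ba}$ becomes $w_{\ba}/4$.
\item \emph{Probe at level $t>0$.} The first cut is at $\ba^\top(\vv-\p)=0$. The second is at $\ba^\top(\vv-\p)=\pm t$, on the side retained by the first. If the responses confine $\ba^\top(\vv-\p)$ to $[0,t]$ or $[-t,0]$, then $\ba$ becomes bracketed with $w_{\ba}=t/2$. Otherwise $|\ba^\top(\vv^*-\p)|\ge t$, and $\ba$ becomes free.
\end{itemize}
At the end of a phase, $\p$ is moved along each bracketed direction to the midpoint of its interval. The components of $\p$ along the free directions are kept.

\begin{algo}[Coordinate-wise scheme with borrowed directions]\label{alg:two}\mbox{}\\
\textbf{Input:} the polyhedron $\PP^0$, with MEB center $\cc^0$ and radius $r_0$.\\
\textbf{Step 1.} Set $\p:=\cc^0$ and $\rho:=r_0$. Run a phase that probes $\e_1,\dots,\e_d$ at level $2^{18}r_0/\sqrt d$.\\
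\textbf{Step 2.} Let $s:=|\FF|$. If $s=0$, set $\rho:=0$, run a phase that bisects all directions, and repeat Step 2.\\
\textbf{Step 3.} Let $\HH$ consist of $3599s$ directions of $\GG$ with the smallest $w_{\ba}$, and let $h:=(\sum_{\ba\in\HH}w_{\ba}^2)^{1/2}$. Replace the basis vectors $\FF\cup\HH$ by the basis of Lemma~\ref{lem:spread} for $\mathcal V_0=\operatorname{span}\FF$ and $\mathcal V=\operatorname{span}(\FF\cup\HH)$.\\
\textbf{Step 4.} Run a phase that probes the new basis vectors at level $2(\rho+h)/\sqrt s$ and bisects all the others. Set $\rho:=\rho/8+h$ and return to Step 2.
\end{algo}

\subsection{Convergence of Algorithm~\ref{alg:two}}

\begin{theorem}[Convergence of Algorithm~\ref{alg:two}]\label{thm:opt}
Algorithm~\ref{alg:two} is a well-defined coordinate-wise scheme. For every $d$, every bounded polyhedron $\PP^0$ and every $\vv^*\in\PP^0$,
\[
r_k\le2^{22-k}\,r_0\qquad\text{for all }k\ge0 .
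\]
\end{theorem}

Thus $\lceil\log_2(r_0/\epsilon)\rceil+22$ major iterations suffice for $r_k\le\epsilon$. By Proposition~\ref{prop:bench}, more than $\log_2(r_0/\epsilon)-2$ are needed in the worst case. Table~\ref{tab} collects the rates.

\begin{remark}
Step 4 is modeled on the truncation algorithm of \citet{LV}, in which the few large frame coefficients of a known vector carry only a small part of its norm. Here the vector is unknown, the frame has to be built from directions borrowed within $\R^d$, and the error caused by borrowing has to be summable.

If the queries are posed one at a time, a doubling search in each coordinate already needs only $d\log_2(r_0/\epsilon)+O(d)$ of them. A large coordinate then takes on the order of $\log d$ additional consecutive queries. The point of Theorem~\ref{thm:opt} is that the queries fit into $\log_2(r_0/\epsilon)+O(1)$ batches of orthogonal cuts. We have not optimized the constant $22$, so the gain over the $\frac12\log_2d$ additional iterations of box bisection is asymptotic in $d$.
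\end{remark}

\begin{table}[ht]
\centering
\caption{Worst-case value of $r_k/r_0$. The first upper bound is due to \citet{WLX}.}\label{tab}
\begin{tabular}{llll}
\toprule
Reference point & Bases & Upper bound & Lower bound\\
\midrule
MEB center & arbitrary & $(1-1/d)^{k/2}$ & $(1-3/d)^k$, $d\ge4$\\
MEB center & one fixed basis & $\exp\big(1-\frac{k}{1+3\sqrt d}\big)$ & $\big(1-\frac1{1+\sqrt{d-1}}\big)^k$\\
MEB center & Kashin pair & $\exp(1-k/86)$ & $2^{-k-2}$\\
unrestricted & Algorithm~\ref{alg:two} & $2^{22-k}$ & $2^{-k-2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Extension to univariate utility functions}\label{sec:uni}

Consider normalized nondecreasing utility functions on an interval of length $\delta$. A piecewise-linear one with $d+1$ fixed pieces is determined by the vector $\vv\in\R^d$ of its first $d$ increments. We use three results of \citet{WLX}.
\begin{itemize}
\item[(a)] Every hyperplane in the space of increments corresponds to a comparison of two lotteries (their Theorem 4.1).
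\item[(b)] For such functions, the Kantorovich distance $\mathsf d_K$ and the scaled Kolmogorov distance $\mathsf d_I$ satisfy $\mathsf d_K(u,u^*)\le\mathsf d_I(u,u^*)=\delta\|u-u^*\|_\infty\le\delta\sqrt d\,\|\vv-\vv^*\|_2$ (proof of their Theorem 4.2).
\item[(c)] For a Lipschitz utility, their adaptive-breakpoint CPM adds one breakpoint per round. Within a round it runs CPM until the radius is at most a fixed fraction $\eta\in(0,1)$ of its value at the start of the round. After $n$ rounds the error in both distances is $O(n^{-1/2})$ (their Theorem 5.2 and its proof).
\end{itemize}

\begin{corollary}\label{cor:uni}
(i) Let $u^*$ be piecewise-linear on the given pieces, and let $u$ have its increment vector in $\PP^k$. Both distances between $u$ and $u^*$ are at most $2\delta\sqrt d\exp(1-k/86)r_0$ for Algorithm~\ref{alg:one} with a Kashin pair, and at most $\delta\sqrt d\,2^{23-k}r_0$ for Algorithm~\ref{alg:two}.

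(ii) Let $u^*$ be Lipschitz. If the adaptive-breakpoint CPM runs Algorithm~\ref{alg:one} with a Kashin pair in each round, then its error after $Q$ queries is $O(Q^{-1/4})$.
\end{corollary}

The bound \eqref{eq:old} allows on the order of $n^3$ queries for $n$ rounds, and hence gives $O(Q^{-1/6})$ in part (ii). We make no optimality claim for the exponent $1/4$.

\section{Concluding remarks}\label{sec:end}

We have determined the order of the convergence rate of CPM for arbitrary, fixed and well-chosen bases, and the best rate of any coordinate-wise scheme up to a constant prefactor. Several questions remain. First, we do not know whether some choice of bases attains the base $1/2$ when all cuts must pass through the MEB center. Second, Theorem~\ref{thm:lower}(ii) uses a specially designed sequence of bases, so the worst-case rate of the ellipsoid-guided rule suggested by \citet{WLX} is still open. Third, the bases in Lemmas~\ref{lem:kashin}(ii) and~\ref{lem:spread} come from random constructions, and explicit ones with smaller constants would be useful. Finally, we have counted queries only, and have not addressed response errors or the cost of computing an MEB.

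\appendix
\section{Appendix: proofs}

In this appendix $\BB$ denotes the Euclidean unit ball of $\R^d$.

\subsection{Proof of Proposition~\ref{prop:bench}}
The final polyhedra, of which there are at most $2^{kd}$, cover the cube. One of them therefore has volume at least $2^{d-kd}$. Since $\vol\BB=\pi^{d/2}/\Gamma(d/2+1)\le(2\pi e/d)^{d/2}$ and $r_0=\sqrt d$, its MEB radius is at least
\[
2^{1-k}\sqrt{d/(2\pi e)}=\sqrt{2/(\pi e)}\;2^{-k}r_0>2^{-k-2}r_0. \tag*{$\Box$}
\]

\subsection{Proof of Lemma~\ref{lem:meb}}
Let $\mathcal S$ be the set of vertices of $\PP$ at distance $r$ from $\cc$. If $\cc\notin\operatorname{conv}\mathcal S$, there is a vector $\bm u$ with $\bm u^\top(\vv-\cc)>0$ for all $\vv\in\mathcal S$. For small $t>0$, all vertices of $\PP$ are then at distance less than $r$ from $\cc+t\bm u$, which contradicts minimality. So $\cc$ is a convex combination of points of $\mathcal S$, and its weights define $\z$. Finally, $(r')^2\ge\E\|\z-\cc'\|_2^2=r^2+\|\cc-\cc'\|_2^2$. \hfill$\Box$

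\subsection{Proof of Proposition~\ref{prop:budget}}
Fix a vector $\ba$ of the basis $\A$, and write $x_l:=\ba^\top\cc^{k_l}$ and $g_l:=g(\PP^{k_l},\ba)$. After replacing $\ba$ by $-\ba$ if necessary, the cut at iteration $k_0$ retains $\{\ba^\top\vv\ge x_0\}$. Let $q\ge1$ be the first index for which the cut at iteration $k_q$ retains $\{\ba^\top\vv\le x_q\}$, and set $\omega_{\ba}:=x_q-x_{q-1}$. If there is no such index, set $q=\infty$ and $\omega_{\ba}=0$.

\underline{Indices $1\le l\le q$.} Here $\PP^{k_l}\subset\{\ba^\top\vv\ge x_{l-1}\}$, so $0\le g_l\le x_l-x_{l-1}$. Moreover, $x_l\le\ba^\top\vv^*$ for $0\le l<q$. Telescoping gives $\sum_{1\le l<q}g_l\le\ba^\top\vv^*-x_0$. If $q$ is finite, we also have $g_q\le\omega_{\ba}$.

\underline{Indices $l>q$.} The intervals $\{\ba^\top\vv:\vv\in\PP^{k_l}\}$ are nested and lie in $[x_{q-1},x_q]$. The cut at $x_l$ divides the $l$-th interval into two pieces of length at least $g_l$ and discards one of them. The discarded pieces have disjoint interiors, so $\sum_{l>q}g_l\le\omega_{\ba}$.

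Together, the two cases give
\begin{equation}\label{eq:onedir}
\sum_{l\ge1}g_l\le|\ba^\top(\vv^*-\cc^{k_0})|+2\omega_{\ba}.
\end{equation}
We sum this over the $d$ basis vectors. The first terms add up to at most $\sqrt d\,\|\vv^*-\cc^{k_0}\|_2\le\sqrt d\,r_{k_0}$. For the second terms, $\omega_{\ba}^2\le\sum_{l\ge1}(\ba^\top(\cc^{k_l}-\cc^{k_{l-1}}))^2$. By orthonormality and \eqref{eq:move},
\[
\sum_{\ba}\omega_{\ba}^2\le\sum_{l\ge1}\|\cc^{k_l}-\cc^{k_{l-1}}\|_2^2\le\sum_{l\ge1}\big(r_{k_{l-1}}^2-r_{k_l}^2\big)\le r_{k_0}^2 .
\]
Hence $\sum_{\ba}\omega_{\ba}\le\sqrt d\,r_{k_0}$, and the claim follows from \eqref{eq:onedir}. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:deep}}
Take $\z$ from Lemma~\ref{lem:meb} and a unit vector $\ba$. Let $[-\alpha,\beta]$ be the range of $\ba^\top(\vv-\cc)$ over $\PP$. Then $0\le\alpha,\beta\le r$ and $g(\PP,\ba)=\min\{\alpha,\beta\}$. The variable $Y:=\ba^\top(\z-\cc)$ has mean zero and lies in $[-\alpha,\beta]$.

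From $\E[(Y+\alpha)(\beta-Y)]\ge0$ we get $\E Y^2\le\alpha\beta\le r\,g(\PP,\ba)$. Summing over a basis gives $r^2\le r\,g(\PP,\A)$, which is the first claim.

The positive and negative parts of $Y$ have equal means, so $\E|Y|\le2\min\{\alpha,\beta\}$. Summing over a basis gives $\E\|\A(\z-\cc)\|_1\le2g(\PP,\A)$. Since $\|\z-\cc\|_2=r$, the average of the left-hand side over $\A\in\DD$ is at least $\sqrt d\,r/\Lambda(\DD)$. This proves the second claim. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:kashin}}
Part (i). Since $|H_{ij}|\le\sqrt{2/d}$,
\[
\|\x\|_2^2\le\|\bm H\x\|_\infty\|\bm H\x\|_1\le\sqrt{2/d}\;\|\x\|_1\|\bm H\x\|_1 .
\]
The arithmetic--geometric mean inequality gives $\frac12(\|\x\|_1+\|\bm H\x\|_1)\ge(d/2)^{1/4}\|\x\|_2$.

Part (ii). We follow the volume argument of \citet{Szarek}; see also \citet[Lecture 4]{Ball}. Let $\bm\xi$ be uniform on the unit sphere and independent of $\bm U$. Define the norms $n_0(\x):=\|\x\|_1/\sqrt d$ and $n(\x):=\frac12(n_0(\x)+n_0(\bm U\x))$. Polar coordinates and Stirling's formula give
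\[
\E\,n_0(\bm\xi)^{-d}=\frac{\vol\{n_0\le1\}}{\vol\BB}=\frac{(2\sqrt d)^d\,\Gamma(d/2+1)}{d!\,\pi^{d/2}}\le\frac{e^{1/(6d)}}{\sqrt2}\Big(\frac{2e}{\pi}\Big)^{d/2}\le\Big(\frac{2e}{\pi}\Big)^{d/2}.
\]
The vectors $\bm\xi$ and $\bm U\bm\xi$ are independent and uniform, and $n(\x)^2\ge n_0(\x)n_0(\bm U\x)$. Hence $\E\,n(\bm\xi)^{-2d}\le(2e/\pi)^d$.

Now fix $\bm U$ and let $\Lambda:=\Lambda(\{\bm I,\bm U\})$. The convex set $\{n\le1\}$ contains $\BB$ and a point $\x_0$ with $\|\x_0\|_2=\Lambda$. It therefore contains the ball $\frac12\x_0+\frac12\BB$. By polar coordinates, and by Jensen's inequality on this ball,
\[
\E_{\bm\xi}\,n(\bm\xi)^{-2d}=\frac2{\vol\BB}\int_{\{n\le1\}}\|\x\|_2^d\,\mathrm d\x\ge2\cdot2^{-d}(\Lambda/2)^d .
\]
Taking expectations over $\bm U$ gives $\E\Lambda^d\le\frac12(8e/\pi)^d$. The claim follows from Markov's inequality and $8e/(7\pi)<0.99$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}
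Let $\gamma:=\min\{\sqrt d,2\Lambda(\DD)\}$. By Step 2 and Lemma~\ref{lem:deep}, $r_j\le\gamma\,g(\PP^j,\A^j)/\sqrt d$ for every $j$. Fix $k$ and $\A\in\DD$, and let $k_0<k_1<\cdots$ be the iterations $j\ge k$ with $\A^j=\A$, if there are any. Proposition~\ref{prop:budget} yields
\[
\sum_{l\ge0}r_{k_l}\le r_{k_0}+\frac{\gamma}{\sqrt d}\cdot3\sqrt d\,r_{k_0}\le(1+3\gamma)r_k .
\]
Summing over $\A\in\DD$ proves the first inequality of \eqref{eq:main}.

The second follows by a standard argument. Let $\psi(t):=r_{\lfloor t\rfloor}$ and $\Psi(t):=\int_t^\infty\psi$ for $t\ge0$. By the first inequality, $\Psi\le K\psi=-K\Psi'$ almost everywhere. Thus $\Psi(t)\le Kr_0\exp(-t/K)$. Since $\psi$ is nonincreasing, for $k\ge K$ we have
\[
Kr_k\le\int_{k-K}^k\psi\le\Psi(k-K)\le Kr_0\exp(1-k/K).
\]
For $k<K$ the claim follows from $r_k\le r_0$. Parts (i)--(iii) follow from the definition of $K$ and Lemma~\ref{lem:kashin}. \hfill$\Box$

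\subsection{Proof of Proposition~\ref{prop:alt}}
We may take $k=0$ and $r_2>0$. Let $\z$ be given by Lemma~\ref{lem:meb} for $\PP^2$. For $j=0,1$, no component of $\A^j(\vv-\cc^j)$ changes sign on $\PP^2$. Therefore
\[
\E\|\A^j(\z-\cc^j)\|_1=\|\A^j(\cc^2-\cc^j)\|_1\le\sqrt d\,\|\cc^2-\cc^j\|_2 .
\]
Also $\E\|\z-\cc^1\|_2\ge\E[(\z-\cc^1)^\top(\z-\cc^2)]/r_2=r_2$. Applying the distortion bound to $\z-\cc^1$, and then the triangle inequality, we obtain
\[
\frac{2r_2}{7}\le\frac{\E\|\A^0(\z-\cc^1)\|_1+\E\|\A^1(\z-\cc^1)\|_1}{\sqrt d}\le\|\cc^2-\cc^0\|_2+\|\cc^1-\cc^0\|_2+\|\cc^2-\cc^1\|_2 .
\]
By \eqref{eq:move} and the Cauchy--Schwarz inequality, the square of the right-hand side is at most $3\cdot2(r_0^2-r_2^2)$. Hence $r_0^2\ge(1+\frac2{147})r_2^2$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the converse of Lemma~\ref{lem:meb}: a ball containing $\PP$ is its MEB if the center is an average of points of $\PP$ on the boundary sphere. This follows from the identity $\E\|\z-\cc'\|_2^2=r^2+\|\cc-\cc'\|_2^2$. In both parts $\vv^*=\bm0$.

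\medskip\noindent
Part (i). After an orthogonal change of coordinates, $\A=\bm I$. Let $\theta:=1-1/(1+\sqrt{d-1})$, so that $\theta=(1-\theta)\sqrt{d-1}\ge\frac12$. Let $\mathcal C$ be the cone generated by the vectors $\z_i:=\e-d(1-\theta)\e_i$, $i=1,\dots,d$. Their average is $\theta\e$. Set $\PP^0:=\mathcal C\cap\{\vv\le\e\}$.

We claim that $\PP^0=\operatorname{conv}\{\bm0,\e,\z_1,\dots,\z_d\}$. These points lie in $\PP^0$. Conversely, let $\vv=\sum_i\lambda_i\z_i\le\e$ with $\lambda_i\ge0$, and let $S:=\sum_i\lambda_i$. If $S\le1$, then $\vv$ is in the convex hull. Otherwise put $t:=(S-1)/(1-\theta)$. The inequality $v_i=S-d(1-\theta)\lambda_i\le1$ says that $\lambda_i\ge t/d$. Thus
\[
\vv=\sum_i(\lambda_i-t/d)\z_i+t\theta\e
\]
has nonnegative weights with sum $S-t+t\theta=1$, which proves the claim.

We have $\|\z_i-\theta\e\|_2=(1-\theta)\sqrt{d(d-1)}=\theta\sqrt d$, and both $\bm0$ and $\e$ are within this distance of $\theta\e$. So $\cc^0=\theta\e$. If $\PP^k=\theta^k\PP^0$, then $\cc^k=\theta^{k+1}\e$, and the cuts retain $\PP^{k+1}=\mathcal C\cap\{\vv\le\theta^{k+1}\e\}=\theta^{k+1}\PP^0$. By induction, $r_k=\theta^kr_0$. No cut passes through $\bm0$.

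\medskip\noindent
Part (ii). \underline{Construction.} Let $n:=\lfloor d/2\rfloor$, $m:=d-n$, $\beta:=m^{-1/2}$ and $\theta:=1-3/d$. Write the points of $\R^d$ as $(\x,\y)\in\R^n\times\R^m$. Let $\bm s_0,\dots,\bm s_m\in\R^m$ be the vertices of a regular simplex, with $\|\bm s_i\|_2=1$, $\sum_i\bm s_i=\bm0$ and $\bm s_i^\top\bm s_l=-1/m$ for $i\ne l$. Every $\y$ equals $\sum_i\frac{m\bm s_i^\top\y+t}{m+1}\bm s_i$ for any $t$, and these coefficients add up to $t$. Hence
\begin{equation}\label{eq:simplex}
\bm s_i^\top\y\ge-t/m\ \text{ for all }i\quad\Longrightarrow\quad t\ge0\ \text{ and }\ \|\y\|_2\le t .
\end{equation}
For an integer $j$, let $\bm f_j:=\e_{1+(j\bmod n)}\in\R^n$. For $k\ge-1$, define
\[
\x^k:=\beta\sum_{j\ge k}\theta^{j+1}\bm f_j,\qquad\ell(\x):=\frac{1-\theta}{\beta\theta}\,\e^\top\x .
\]
All components of $\x^k$ are positive, $\ell(\x^k)=\theta^k$, and $\|\x^k\|_\infty=\beta\theta^{k+1}/(1-\theta^n)$.

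The $n-1$ vectors $(\bm f_j,\bm0)$ with $j\not\equiv k\pmod n$ and the $m+1$ vectors $(-\beta\bm f_k,\bm s_i)$ are mutually orthogonal. After normalization they form the basis $\A^k$, which has period $n$ in $k$. If we cut along $\A^k$ through $(\x^k,\bm0)$, then the origin lies in the interior of the orthant
\[
\mathcal O^k:=\big\{(\x,\y):\ \bm f_j^\top(\x^k-\x)\ge0\ \ (j\not\equiv k),\quad\bm s_i^\top\y+\beta\bm f_k^\top(\x^k-\x)\ge0\ \ (0\le i\le m)\big\}.
\]
By \eqref{eq:simplex}, the points of $\mathcal O^k$ satisfy
\begin{equation}\label{eq:orthant}
\x\le\x^k\qquad\text{and}\qquad\|\y\|_2\le\bm f_k^\top(\x^k-\x)/\beta .
\end{equation}
Finally, let
\[
\mathcal C:=\{(\x,\y):\ \x\ge\bm0,\ \bm s_i^\top\y\ge-\ell(\x)/m\text{ for all }i\},\qquad
\mathcal Q^k:=\mathcal C\cap\mathcal O^{-1}\cap\dots\cap\mathcal O^{k-1}.
\]
We show that, for every $k\ge0$, the MEB of $\mathcal Q^k$ has center $(\x^k,\bm0)$ and radius $\theta^k$. It then follows by induction that CPM started from $\PP^0:=\mathcal Q^0$ generates $\PP^k=\mathcal Q^k$, which proves part (ii).

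\underline{Points on the sphere.} The points $(\x^k,\theta^k\bm s_i)$ have average $(\x^k,\bm0)$ and are at distance $\theta^k$ from it. They lie in $\mathcal C$ because $\ell(\x^k)=\theta^k$. They lie in $\mathcal O^j$ for $j<k$ because $\x^k\le\x^j$ and $\beta\bm f_j^\top(\x^j-\x^k)\ge\beta^2\theta^{j+1}\ge\theta^k/m$.

\underline{Containment in the ball.} Let $(\x,\y)\in\mathcal C\cap\mathcal O^{k-1}$, and put $\bm u:=\theta^{-k}(\x^k-\x)$ and $b:=\theta^{-k}\|\y\|_2$. We have to show that $\|\bm u\|_2^2+b^2\le1$.

Since $\bm0\le\x\le\x^{k-1}$, we have $-\beta\bm f_{k-1}\le\bm u\le\theta^{-k}\x^k$. So $\bm u=\bm u^+-\beta\zeta\bm f_{k-1}$, where $\bm u^+$ is the positive part of $\bm u$ and $\zeta\in[0,1]$. With $\tau:=\ell(\bm u^+)\ge0$,
\begin{equation}\label{eq:u}
\|\bm u\|_2^2\le\|\bm u^+\|_\infty\|\bm u^+\|_1+\frac\zeta m\le\mu\tau+\frac\zeta m,\qquad\text{where }\mu:=\frac{\theta^2}{m(1-\theta)(1-\theta^n)} .
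\end{equation}
For $d\ge4$ we have $n/d\ge2/5$, so $\theta^n\le e^{-6/5}<\frac13$. Hence $m\mu/\theta\le\frac32(\frac d3-1)\le m-1$. In particular, $0<\mu<1$ and $1-\mu/\theta\ge1/m$.

Next, $b$ satisfies the two bounds
\[
b\le1-\ell(\bm u)=1-\tau+\zeta\,\frac{1-\theta}\theta\qquad\text{and}\qquad b\le1-\zeta .
\]
The first follows from the definition of $\mathcal C$ and \eqref{eq:simplex}. The second follows from \eqref{eq:orthant} for $\mathcal O^{k-1}$ if $\zeta>0$, and from the first bound if $\zeta=0$. Averaging them with weights $\mu$ and $1-\mu$ gives
\[
b^2\le b\le1-\mu\tau-\zeta(1-\mu/\theta)\le1-\mu\tau-\zeta/m .
\]
Adding \eqref{eq:u} yields $\|\bm u\|_2^2+b^2\le1$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:spread}}
We use Theorem II.13 of \citet{Davidson}. It states that, for an $m\times s$ matrix with independent standard Gaussian entries, $m\ge s$ and $t>0$, each of the events $\sigma_{\max}\ge\sqrt m+\sqrt s+t$ and $\sigma_{\min}\le\sqrt m-\sqrt s-t$ has probability at most $\exp(-t^2/2)$. Here $\sigma_{\max}$ and $\sigma_{\min}$ are the extreme singular values.

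Let $\bm M$ be such a matrix with $m=3600s$. Then $\sigma_{\min}(\bm M)\ge56\sqrt s$, except with probability at most $e^{-4.5s}$. There are at most $(3600e)^s\le e^{9.2s}$ submatrices formed by $s$ rows. Each has norm at most $7\sqrt s$, except with probability at most $e^{-12.5s}$. Since $e^{-4.5s}+e^{-3.3s}<1$, some $\bm M$ has all these properties.

The range of this $\bm M$ has dimension $s$. For every $\y$ in the range, any $s$ coordinates of $\y$ have Euclidean norm at most $\frac7{56}\|\y\|_2=\frac18\|\y\|_2$. Take a linear isometry of $\R^m$ onto $\mathcal V$ that maps the range onto $\mathcal V_0$. The image of the canonical basis is the required basis. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:opt}}
For $j\ge1$, let $s_j$, $\rho_j$ and $W_j$ be the values of $|\FF|$, $\rho$ and $(\sum_{\ba\in\GG}w_{\ba}^2)^{1/2}$ after $j$ phases, that is, after $2j$ major iterations. Let $\Phi_j:=W_j+480\rho_j$. We prove by induction that the data of the algorithm form an enclosure of $\PP^{2j}$, and that
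\begin{equation}\label{eq:induct}
s_j\le2^{-36}4^{1-j}d,\qquad\Phi_{j+1}\le\tfrac14(1+2^{-j})\,\Phi_j .
\end{equation}

\underline{The first phase.} Each free direction satisfies $|\ba^\top(\vv^*-\cc^0)|\ge2^{18}r_0/\sqrt d$, and $\|\vv^*-\cc^0\|_2\le r_0$. Hence $s_1\le2^{-36}d$. The point $\p$ is not moved along the free directions, so $\rho_1=r_0$ is a valid bound. Also $W_1\le2^{17}r_0$, so $\Phi_1\le(2^{17}+480)r_0$.

\underline{Phase $j+1$.} Suppose that we have an enclosure of $\PP^{2j}$ and that the first inequality of \eqref{eq:induct} holds. If $s_j=0$, all directions are bisected, so we obtain an enclosure with $s_{j+1}=0$ and $\Phi_{j+1}\le\Phi_j/4$.

Let now $s:=s_j\ge1$. Then $\rho_j>0$, and $3600s\le d$, so Steps 3 and 4 can be carried out. The new basis vectors and $\GG\setminus\HH$ together form an orthonormal basis of $\R^d$. Each of its vectors receives one cut per major iteration, as Definition~\ref{def:scheme} requires. Since $\HH$ contains the smallest half-widths,
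\begin{equation}\label{eq:h}
h^2\le\frac{3599s}{d-s}\,W_j^2\le\frac{3600s}{d}\,W_j^2,\qquad\text{and hence}\qquad h\le60\cdot2^{-17-j}\,\Phi_j .
\end{equation}
Let $\p$ be the point at the start of the phase. For $\vv\in\PP^{2j}$,
\[
\Pi_{\mathcal V}(\vv-\p)=\Pi_{\FF}(\vv-\p)+\Pi_{\HH}(\vv-\p),
\]
and the two terms have norms at most $\rho_j$ and $h$. Let $\FF'$ be the set of free directions after the phase. Each $\ba\in\FF'$ lies in $\mathcal V$ and satisfies $|\ba^\top(\vv^*-\p)|\ge2(\rho_j+h)/\sqrt s$. Therefore $s_{j+1}=|\FF'|\le s/4$. By Lemma~\ref{lem:spread},
\[
\|\Pi_{\FF'}(\vv-\p)\|_2\le\|\Pi_{\FF'}\Pi_{\FF}(\vv-\p)\|_2+h\le\rho_j/8+h=\rho_{j+1}.
\]
The update of $\p$ does not change $\Pi_{\FF'}\p$, so we obtain an enclosure of $\PP^{2j+2}$.

At most $3600s$ directions are newly bracketed, each with half-width $(\rho_j+h)/\sqrt s$. The remaining half-widths are divided by $4$. Thus $W_{j+1}\le W_j/4+60(\rho_j+h)$, and
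\[
\Phi_{j+1}\le\frac{W_j}4+60(\rho_j+h)+480\Big(\frac{\rho_j}8+h\Big)=\frac{\Phi_j}4+540h .
\]
Since $4\cdot540\cdot60=129600<2^{17}$, the bound \eqref{eq:h} gives the second inequality of \eqref{eq:induct}. This completes the induction.

\underline{Conclusion.} By the enclosure, $\PP^{2j}$ lies in a ball of radius $W_j+\rho_j\le\Phi_j$. Since $\prod_{j\ge1}(1+2^{-j})\le e$,
\[
r_{2j}\le e\,4^{1-j}(2^{17}+480)\,r_0\le2^{21-2j}r_0\qquad(j\ge1).
\]
The last bound also holds for $j=0$. For odd indices, $r_{2j+1}\le r_{2j}\le2^{22-(2j+1)}r_0$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:uni}}
By (a), both algorithms can be run in the space of increments. Part (i) then follows from (b), the inequality $\|\vv-\vv^*\|_2\le2r_k$, and Theorems~\ref{thm:main} and~\ref{thm:opt}.

For part (ii), Theorem~\ref{thm:main}(iii) shows that every round ends within $\lceil86(1+\ln(1/\eta))\rceil$ major iterations. The dimension grows by one per round, so $n$ rounds use $O(n^2)$ queries. Thus $Q$ queries complete $\Omega(\sqrt Q)$ rounds, and (c) gives the claim. \hfill$\Box$

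\end{document}
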